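# ON STRONG APPROXIMATION OF KOLMOGOROV SUPREMA, WITH AN APPLICATION TO ARBITRARY RANDOM SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent and identically distributed observations and a countable Vapnik–Chervonenkis class of sets of dimension at most $p$, the whole sequence of unnormalized Kolmogorov suprema is coupled with the suprema of a Kiefer process. The error is almost surely $O((p\log n)^{90})$, whatever the distribution, although every coupling of the empirical process itself may have an error of the order of a power of $n$. As an application, let $N\ge n$ be a sample size depending on the data in any manner. The normalized supremum at $N$ is then within Wasserstein distance $\frac12 b(N)+C[p\log(n+2)]^{90}n^{-1/2}$ of its Gaussian limit. Here $b(N)$ is the largest bias that a sample size with the same law can give to a standardized normal mean in one dimension.

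## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random elements with a common law $Q$, and let $\mathcal C$ be a countable, non-empty class of measurable sets of Vapnik–Chervonenkis (VC) dimension at most $p\ (\ge1)$. The basic example is that of stochastic $p$-vectors, with $\mathcal C$ the orthants $\{x\le t\}$, $t$ rational. Half-spaces and balls are other examples. Put

$$S_n(A)=\sum_{i=1}^n[1_A(X_i)-Q(A)],\qquad W_n=n^{-1/2}S_n,\qquad A\in\mathcal C. \tag{1.1}$$

Let $W$ be the centered Gaussian process with

$$E[W(A)W(B)]=Q(A\cap B)-Q(A)Q(B). \tag{1.2}$$

By a *Kiefer sequence* $\{K_n\}$ we mean the partial sums of independent copies of $W$. For a real function $y$ on $\mathcal C$, write

$$y^+=\sup_A y(A),\qquad y^-=\sup_A[-y(A)],\qquad y^*=\max(y^+,y^-). \tag{1.3}$$

Throughout, $\|\cdot\|_q$ is the $L^q$ norm, $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$.

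For orthants, Sen (1971) observed that $\{S_n^+\}$ and $\{S_n^-\}$ are submartingales. He used this to carry a theorem of Pyke (1968) over to every fixed $p$: the process $W_{N_\nu}$ converges in law to $W$ whenever

$$N_\nu/\nu\to\xi\quad\text{in probability, for some random variable }\xi>0. \tag{1.4}$$

Behind this lies a wider question. How does the Kolmogorov supremum behave at a sample size chosen from the data, when (1.4) fails or $p$ is large? Such a sample size may depend on every term of Sen's submartingales. One therefore needs a Gaussian approximation to them for all $n$ at once.

The classical method makes $(S_n-K_n)^*$ small. For half-lines, Komlós, Major and Tusnády (1975) obtained $O(\log^2n)$. For orthants and arbitrary $Q$, Csörgő and Horváth (1988) obtained $O(n^{1/2-1/(4p)}\log^{3/2}n)$. For VC classes, Dudley and Philipp (1983) and Berthet and Mason (2006) obtained $O(n^{1/2-\tau})$, with $\tau$ tending to $0$ as $p$ grows. A power of $n$ cannot be avoided by this method. Beck (1985) showed that for balls in the unit cube of $R^d$, $d\ge2$, the error is at least of order $n^{1/2-1/(2d)}$. A power of $n$ appears for orthants too, as soon as $p$ is of order $\log n$.

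**Proposition 1.** *Let $k\ge1$, $p=3k$ and $n=4\cdot3^k$. There is a continuous distribution on $R^p$ such that, for the orthants and for every joint law of $S_n$ and $K_n$,*

$$P\{(S_n-K_n)^*>\tfrac18(n/4)^{1/5}\}\ge1-2^{-n/4}.$$

At a single sample size, the supremum is known to be easier to approximate than the process; see Chernozhukov, Chetverikov and Kato (2014). The rate $n^{-1/2}$, up to logarithms, has recently been reached for rectangle probabilities with arbitrary covariance by Lopes and Masini (2026), Chernozhukov, Chetverikov, Kato and Koike (2026), and He and Cheng (2026). These results do not couple the sequence of suprema. Our main theorem does so, with a logarithmic exponent that is the same for all classes.

**Theorem 1.** *Let $q\ge1$ be an integer and $c$ a bounded real function on $\mathcal C$. On the given probability space, enlarged by an independent uniform variable, there is a Kiefer sequence such that*

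$$\left\|\ \sup_{n\ge1}\ \max_{\pm}\ \frac{|(S_n+nc)^\pm-(K_n+nc)^\pm|}{[p\log(n+2)]^{90q}}\ \right\|_q\le C_q. \tag{1.5}$$

With $c=0$ and $q=1$, this gives $|S_n^*-K_n^*|\le\Xi\,[p\log(n+2)]^{90}$ for all $n$, where $E\,\Xi\le C$. In particular, the error is polylogarithmic in Beck's example and in that of Proposition 1. The choice $c=Q-Q_0$ covers the Kolmogorov statistic for testing $Q_0$ under any alternative $Q$. The coupling depends on $\mathcal C$, $c$ and $q$. We have not tried to reduce the exponent, and the proof does not cover classes of functions other than indicators.

We turn to random sample sizes. Let $\eta_k=k^{-1/2}(\zeta_1+\dots+\zeta_k)$, with the $\zeta_i$ independent and standard normal. For a positive integer-valued $N$, define

$$b(N)=\sup E\,\eta_{N'}, \tag{1.6}$$

the supremum being over all joint laws of $N'$ and $\{\zeta_i\}$ for which $N'$ has the law of $N$ and $\eta_{N'}$ is integrable. Let $d_W(U,V)$ be the Wasserstein distance, that is, the supremum of $|E\phi(U)-E\phi(V)|$ over bounded 1-Lipschitz $\phi$.

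**Theorem 2.** *Let $N\ge n$ be any integer-valued random variable, depending in any way on $\{X_i\}$. Then*

$$d_W(W_N^*,W^*)\le\tfrac12b(N)+Cn^{-1/2}[p\log(n+2)]^{90}, \tag{1.7}$$

*and the same holds with $+$ or $-$ in place of $*$. Moreover,*

$$b(N)\le\big[3E|\log(N/\nu)|\big]^{1/2}\quad\text{for every }\nu>0. \tag{1.8}$$

*If $\mathcal C$ consists of one set of measure $\frac12$, then for each law of $N$ on $\{n,n+1,\dots\}$, the supremum of $d_W(W_N^+,W^+)$ over all forms of dependence is at least $\frac12b(N)$ minus the remainder in (1.7).*

Thus, apart from the remainder, the choice of sample size does no more harm in dimension $p$ than it can do to a single proportion.

**Corollary.** *Assume (1.4). Let the class vary with $\nu$, its VC dimension being at most $\nu^{1/200}$. Then $E\phi(W^*_{N_\nu})-E\phi(W^*)\to0$, uniformly over 1-Lipschitz $\phi$ with $|\phi|\le1$.*

No rate of convergence is required in (1.4). The usual argument through uniform continuity in probability is not available here. For $k=(1+\delta)n$, the Gaussian counterpart of $W_k-W_n$ is a copy of $W$ multiplied by about $\delta^{1/2}$, and $W^*$ need not stay bounded as $p$ grows.

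Sen's proof of the submartingale property evaluates $S_{n+1}$ at a point where $S_n$ is maximal. Our proof rests on the fact that this point hardly moves. After a discretization, all the maximizers between $n$ and $2n$ lie, with high probability, in a list whose expected length is a power of $p\log n$. The list can be drawn up without looking at a given short block of observations. That block can then be replaced by a Gaussian block which is close to it on the listed sets only.

The tools are assembled in section 2. Theorem 1 is proved in section 3, Theorem 2 and the Corollary in section 4, and Proposition 1 in section 5.

## 2. Some preliminary results.

Put $d(A,B)=Q(A\triangle B)^{1/2}$. We use two standard facts. By Haussler (1995), a subclass of $\mathcal C$ whose members are at mutual distances at least $\sigma\in(0,1]$ has at most

$$e(p+1)(2e/\sigma^2)^p \tag{2.1}$$

members. Also, for $0<\sigma\le1$,

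$$\Big\|\max_{k\le n}\ \sup_{d(A,B)\le\sigma}|S_k(A)-S_k(B)|\Big\|_q\le C_q\big\{\sigma[np\log(e/\sigma)]^{1/2}+p\log(e/\sigma)\big\}, \tag{2.2}$$

and the same holds for $K_k$. For the mean at $k=n$, this is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), or Dudley's entropy bound in the Gaussian case. Higher moments follow from Theorem 6.20 of Ledoux and Talagrand (1991), or from the equivalence of Gaussian moments. Doob's inequality then gives the maximum over $k$.

Inequalities between vectors are read coordinatewise, and $\varphi,\Phi$ are the standard normal density and distribution function. The first lemma is a relative form of the inequality of Nazarov (2003), for non-negative correlations.

**Lemma 2.1.** *Let $\zeta=(\zeta_1,\dots,\zeta_m)$ be jointly normal, with standard margins and non-negative correlations. Let $v\ge\max(1,\log m)$. If $P\{\zeta\le t\}\ge e^{-v}$, then*

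$$P\{\zeta_j\le t_j-(70\sqrt v)^{-1}\ \text{for all }j\}\ge e^{-3v}.$$

*Proof.* By continuity, we may suppose that the correlation matrix $R$ is non-singular. Put $F(t)=P\{\zeta\le t\}$ and $w=\nabla\log F(t)\ge0$. We have

$$F(t+Ry)=E[1\{\zeta\le t\}\exp(-y'\zeta-\tfrac12y'Ry)].$$

Differentiation at $y=0$ gives $Rw=-E[\zeta\mid\zeta\le t]$. Jensen's inequality at $y=w$ gives $1\ge F(t)\exp(\frac12w'Rw)$.

Every $(Rw)_j$ is non-negative. Given $\zeta_j=s$, the probability that the other constraints hold is non-increasing in $s$. Hence, if $t_j\le1$,

$$(Rw)_j\ge-E[\zeta_j\mid\zeta_j\le t_j]\ge\varphi(1)/\Phi(1)>\tfrac14.$$

It follows that, for every $t$,

$$\sum_{j:\,t_j\le1}\partial_jF(t)\le8F(t)\log[1/F(t)]. \tag{2.3}$$

Now let $u>1$, and write $\zeta=u^{-1}Y+(1-u^{-2})^{1/2}Z$, where $Y,Z$ are independent copies of $\zeta$. Put $T=u[t-(1-u^{-2})^{1/2}Z]$, so that $F(t)=EF(T)$. We compute in two ways the density at $t_j$ of $\zeta_j$ on the event $\{\zeta_i\le t_i\text{ for }i\ne j;\ Y_j\le1\}$. Given $Z$, the equation $\zeta_j=t_j$ means $Y_j=T_j$. Given $\zeta$, the variable $Y_j$ is normal with mean $\zeta_j/u$ and variance $1-u^{-2}$. Therefore

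$$uE[\partial_jF(T)1\{T_j\le1\}]=\partial_jF(t)\,\Phi\big((1-t_j/u)(1-u^{-2})^{-1/2}\big).$$

The last factor is at least $\frac12$ if $t_j\le u$. If $t_j>u$, then $\partial_jF(t)\le\varphi(u)$. By (2.3) at $T$ and the concavity of $x\log(1/x)$,

$$\sum_j\partial_jF(t)\le16uF(t)\log[1/F(t)]+m\varphi(u).$$

Take $u=(8v)^{1/2}$. Wherever $F\ge e^{-3v}$, we obtain $\sum_j\partial_j\log F\le137v^{3/2}$. Lowering all the $t_j$ by $(70\sqrt v)^{-1}$ therefore lowers $\log F$ by less than $2v$, or at any rate leaves it above $-3v$. Q.E.D.

Next we count near-maximizers. The tolerance is proportional to the distance, as in the variational principle of Ekeland (1974). For Gaussian near-maximizers with an additive tolerance, see Ota (2026) and Shen (2027).

**Lemma 2.2.** *Let $\mathcal D$ be a class of at most $e^h$ sets at positive mutual distances. Let $y$ be a Gaussian process on $\mathcal D$ with arbitrary mean and covariance $Q(A\cap B)$. Put*

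$$\rho_A=\max_{B\ne A}\frac{y(B)-y(A)}{d(A,B)},\qquad n(\varepsilon)=\#\{A:\rho_A\le\varepsilon\}.$$

*For every integer $r\ge1$ and all $h\ge h_0(r)$,*

$$E[n(h^{-2r})^r]\le2^{r+1}. \tag{2.4}$$

*Proof.* We may suppose that $\mathcal D$ has at least two members. The variables whose maximum is $\rho_A$ have unit variances. Their correlations are non-negative, because

$$(1_B-1_A)(1_{B'}-1_A)\ge0\quad\text{everywhere}. \tag{2.5}$$

Let $v=rh$, $0<\varepsilon\le h^{-2}$ and $1\le j\le r$. Fix $A_1,\dots,A_j$, not necessarily distinct, and define

$$\Lambda(s,t)=P\{\rho_{A_j}\le s;\ \rho_{A_i}\le t\text{ for }i<j\}.$$

By the theorem of Prékopa (1973), $\Lambda$ is log-concave.

Suppose that $\Lambda(\varepsilon,\varepsilon)\ge e^{-v}$, and put $s_0=(70\sqrt v)^{-1}$. By Lemma 2.1, $P\{\rho_{A_j}\le\varepsilon-s_0\}\ge e^{-3v}$. The $\rho_{A_i}$, $i<j$, involve at most $e^v$ normal variables. Each of these is at most $\varepsilon$ with probability at least $e^{-v}$, and so has mean at most $\varepsilon+(2v)^{1/2}$. The probability that one of them exceeds $\varepsilon+5\sqrt v$ is thus at most $e^ve^{-5v}$. Consequently,

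$$\Lambda(\varepsilon-s_0,\ \varepsilon+5\sqrt v)\ge e^{-3v}-e^{-4v}\ge e^{-4v}.$$

Apply log-concavity with the weight $\theta=\varepsilon/s_0$. For large $h$ we have $\theta\le1$ and $4v\theta\le\log2$, and hence

$$\Lambda(0,\ \varepsilon+350v\varepsilon)\ge\Lambda(\varepsilon,\varepsilon)^{1-\theta}e^{-4v\theta}\ge\tfrac12\Lambda(\varepsilon,\varepsilon).$$

Since $1+350v\le h^2$, in all cases

$$\Lambda(\varepsilon,\varepsilon)\le2\Lambda(0,h^2\varepsilon)+e^{-v}.$$

Sum over the at most $e^v$ choices of $A_1,\dots,A_j$. The maximizer of $y$ is almost surely unique, so that $n(0)=1$, and we get

$$E[n(\varepsilon)^j]\le2E[n(h^2\varepsilon)^{j-1}]+1.$$

Taking $\varepsilon=h^{-2j}$ for $j=1,\dots,r$ proves (2.4). Q.E.D.

The following multiplicative version of Lindeberg's method carries such bounds over to non-Gaussian sums. The smoothing function is the logistic one used by Chernozhukov, Chetverikov, Kato and Koike (2026).

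**Lemma 2.3.** *Let $U_1,\dots,U_k$ be independent centered vectors in $R^m$, $m\le e^v$. Suppose that each is either normal or has coordinates bounded by $\tau$. Suppose that all coordinates have variance at most $\sigma^2$, where $\sigma\le\tau$ and $k\sigma^2\le2$. Let $V$ be centered normal with the covariance of $\sum U_i$. If $\varepsilon>0$ and $\beta=2v/\varepsilon$ satisfy $\beta\ge1$ and $\beta^3\tau\le1$, then for all $t$,*

$$P\{\textstyle\sum U_i\le t\}\le C\,P\{V_j\le t_j+\varepsilon\text{ for all }j\}+Ce^{-v}.$$

*Proof.* Let $w(x)=[1+e^{-v}\sum_je^{\beta(x_j-t_j)}]^{-1}\le1$. Then $w(x)\ge\frac12$ if $x\le t$, and $w(x)\le e^{-v}$ if some $x_j>t_j+\varepsilon$. It suffices to prove $Ew(\sum U_i)\le CEw(V)$.

With $u_0=0$ and probability weights $\pi_0,\dots,\pi_m$ depending only on $x$,

$$\psi(s):=w(x+su)/w(x)=\Big[\sum_j\pi_je^{s\beta u_j}\Big]^{-1}.$$

For $0\le s\le1$, Jensen's inequality gives $\psi(s)\le\sum\pi_je^{\beta|u_j|}$. Differentiation and Chebyshev's inequality for increasing functions then give

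$$|\psi'''(s)|\le13\psi(s)^2\sum_j\pi_j|\beta u_j|^3e^{\beta|u_j|}\le13\sum_j\pi_j|\beta u_j|^3e^{3\beta|u_j|}.$$

Let $\tilde U_i$ be centered normal with the covariance of $U_i$. For $u=U_i$ or $\tilde U_i$, the last expression has expectation at most $C\beta^3\tau\sigma^2\le C\sigma^2$. Also $Ew(x+\tilde U_i)\ge e^{-1/2}w(x)$, by Jensen's inequality. Taylor's formula now yields

$$Ew(x+U_i)\le(1+C\sigma^2)\,Ew(x+\tilde U_i)\quad\text{for all }x.$$

Replace the $k$ terms one at a time. Q.E.D.

We also need a finite-dimensional strong approximation. Theorems of this kind are well known; see Zaitsev (1998). We prove a weighted version which involves neither the number of coordinates nor the covariance. It combines the dyadic scheme of Komlós, Major and Tusnády with the martingale embedding of Eldan, Mikulincer and Zhai (2020). Write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms.

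**Lemma 2.4.** *Let $v_1,\dots,v_n$ be independent and identically distributed in $R^m$, with $s$-th coordinate bounded by $s^{-3}$. Put $\hat\Sigma=\sum v_iv_i'$ and $\Sigma=E\hat\Sigma$. Then, for $\kappa\ge2$,*

$$\big\|\,|\hat\Sigma^{1/2}-\Sigma^{1/2}|\,\big\|_\kappa\le C\kappa[\log(en)]^{1/2}.$$

*Proof.* Let $D=\mathrm{diag}(s^{-2})$, $A=\Sigma+D$ and $\Delta=\hat\Sigma-\Sigma$. If $Y\succeq Z\succeq0$, then $|Y-Z|^2\le\mathrm{tr}(Y^2-Z^2)$. Thus adding $D$ to $\Sigma$ or to $\hat\Sigma$ changes the square root by at most $(\mathrm{tr}\,D)^{1/2}<2$.

In an eigenbasis of $A$, with eigenvalues $\mu_a$, define the Hilbert norm

$$|\Delta|_A^2=\sum_{a,b}\frac{\Delta_{ab}^2}{\mu_a+\mu_b}=\langle\Delta,(A\otimes I+I\otimes A)^{-1}\Delta\rangle.$$

Put $A_t=A+t\Delta\succeq(1-t)A$. In an eigenbasis of $A_t$, the derivative of $A_t^{1/2}$ is obtained by dividing the entries of $\Delta$ by the sums of the square roots of the eigenvalues. Its norm is therefore at most $|\Delta|_{A_t}\le(1-t)^{-1/2}|\Delta|_A$. Hence

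$$|\hat\Sigma^{1/2}-\Sigma^{1/2}|\le4+2|\Delta|_A. \tag{2.6}$$

For $u\ge0$, let $g_u(v)=v'(A+uI)^{-1}v$. For $v$ in the range of $v_1$,

$$g_u(v)\le\frac2{1+u},\qquad|vv'|_A^2\le\int_0^\infty g_u(v)^2\,du\le4. \tag{2.7}$$

Let $\omega$ be $n$ times the law of $v_1$. For $y>0$, let $t$ be the $\omega$-measure of $\{g_u>y\}$, and let $\Sigma_y\preceq\Sigma$ be the integral of $vv'$ over this set. Put $M=(D+uI)^{-1/2}\Sigma_y(D+uI)^{-1/2}$. Since $x/(1+x)$ is concave,

$$yt\le\mathrm{tr}[M(I+M)^{-1}]\le\sum_s\frac{M_{ss}}{1+M_{ss}}\le\sum_s\min\Big\{1,\frac t{(1+u)s^4}\Big\}\le2\Big(\frac t{1+u}\Big)^{1/4}.$$

So $t\le Cy^{-4/3}(1+u)^{-1/3}$. Multiplying by $2y$ and integrating over $0<y<2/(1+u)$, we find $\int g_u^2\,d\omega\le C/(1+u)$. This integral is also at most $4n/(1+u)^2$. By (2.7), $E|\Delta|_A^2\le C\log(en)$.

Finally, $\Delta$ is a sum of independent centered terms of norm at most $4$. Theorem 6.20 of Ledoux and Talagrand (1991) gives $\|\,|\Delta|_A\|_\kappa\le C\kappa(\|\,|\Delta|_A\|_2+4)$, and the lemma follows from (2.6). Q.E.D.

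**Lemma 2.5.** *Let $U_i$, $i\le2^J$, be independent and identically distributed centered vectors in $R^m$, with $s$-th coordinate bounded by $s^{-3}$. They can be coupled with independent centered normal vectors $V_i$ of the same covariance so that*

$$\Big\|\max_{k\le2^J}\Big|\sum_{i\le k}(U_i-V_i)\Big|\Big\|_q\le C_q(J+1)^5.$$

*Proof.* We construct sequences of length $n=4^J$. Start with $n$ independent copies of $U_1$, and rearrange them as follows. Take the dyadic intervals $I\subset\{1,\dots,n\}$ with $|I|\ge2$ one at a time, in order of decreasing length. Let $(u_i)$ be the current sequence. For $i$ in the left half of $I$, put $v_i=u_i-u_{i+|I|/2}$. Take a new Brownian motion $\beta_i$, with exit time $\tau_i$ from $(-1,1)$, and interchange $u_i$ and $u_{i+|I|/2}$ if $\beta_i(\tau_i)=-1$.

At every stage the terms remain independent and identically distributed. Call the final sequence $(U_i)$. Later steps do not alter the sums over the two halves of $I$, so the difference of these sums is

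$$H_I=\int_0^\infty\sum_i1\{t<\tau_i\}\,v_i\,d\beta_i(t).$$

Put $\hat\Sigma_t=\sum_i1\{t<\tau_i\}v_iv_i'$ and $\Sigma_t=E\hat\Sigma_t=P\{\tau_i>t\}\,|I|\,\mathrm{Cov}(U_1)$. After adjoining an auxiliary Brownian motion, we can write $H_I=\int_0^\infty\hat\Sigma_t^{1/2}dB_I(t)$. Here $B_I$ is an $m$-dimensional Brownian motion for a filtration whose initial $\sigma$-field contains all earlier steps. Thus the $B_I$ are independent. As $E\tau_i=1$, the vectors

$$G_I=\int_0^\infty\Sigma_t^{1/2}dB_I(t)$$

are independent and centered normal, with covariances $|I|\,\mathrm{Cov}(U_1)$. Let $(V_i)$ be the sequence having these as its differences of half-sums, and having as its total an independent centered normal vector with covariance $n\,\mathrm{Cov}(U_1)$. By the orthogonality of the Haar system, $(V_i)$ has the required law.

Take $\kappa=q+1+\log n$ and $e(t)=\|\,|\hat\Sigma_t^{1/2}-\Sigma_t^{1/2}|\,\|_\kappa$. Lemma 2.4 gives $e(t)\le C\kappa^{3/2}$. Since $P\{\tau_i>t\}\le Ce^{-t}$, we also have

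$$e(t)\le Cn^{1/2}(Cne^{-t})^{1/\kappa}\le Ce^{\kappa/2-t/\kappa}.$$

Use the first bound for $t\le\kappa^2$ and the second beyond. By Burkholder's inequality, whose constant in a Euclidean space is at most $C\kappa$, and Minkowski's inequality,

$$\|\,|H_I-G_I|\,\|_\kappa\le C\kappa\Big[\int_0^\infty e(t)^2dt\Big]^{1/2}\le C\kappa^{7/2}.$$

Taking the maximum over $I$ costs a factor $n^{1/\kappa}\le e$.

In the Haar expansion, $\sum_{i\le k}(U_i-V_i)$ equals $(k/n)\sum_{i\le n}(U_i-V_i)$ plus at most $2J$ of the vectors $H_I-G_I$, with coefficients in $[0,\frac12]$. For $k\le2^J$ we have $k/n\le n^{-1/2}$, so the first term contributes at most $C_q$. Q.E.D.

The last lemma is used only for Theorem 2. For convex $f$ it is a form of Chevet's inequality; see Gordon (1985). Related bounds for non-convex $f$, up to a constant, go back to Schechtman (2006).

**Lemma 2.6.** *Let $\eta_1,\dots,\eta_m$ be jointly normal with standard margins and correlations $R_{ij}$. Let $G_1,\dots,G_m$ be jointly normal centered vectors with $EG_iG_j'=R_{ij}I$. For every 1-Lipschitz $f$ and all constants $\gamma_i$,*

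$$E\max_i[f(G_i)-\gamma_i]\le Ef(G_1)+E\max_i(\eta_i-\gamma_i).$$

*Proof.* We may suppose that $f$ is smooth with bounded second derivatives. Take $(G_i)$, $(\eta_i)$ and a standard normal vector $G_0$ independent. Let $\Psi(z)=\beta^{-1}\log\sum e^{\beta z_i}$. Its second derivatives satisfy $\Psi_{ij}\le0$ for $i\ne j$, and $\sum_j\Psi_{ij}=0$. Put

$$G_i(t)=t^{1/2}G_i+(1-t)^{1/2}G_0,\qquad z_i(t)=f(G_i(t))+(1-t)^{1/2}\eta_i-\gamma_i.$$

The covariance of each single $G_i(t)$ is constant, so no second derivative of $f$ occurs in the Gaussian interpolation formula. It reads

$$\frac d{dt}E\Psi(z(t))=\frac12\sum_{i\ne j}(1-R_{ij})\,E\big\{\Psi_{ij}(z(t))\,[1-\nabla f(G_i(t))'\nabla f(G_j(t))]\big\}\le0.$$

Compare $t=1$ with $t=0$, and let $\beta\to\infty$. Q.E.D.

## 3. The proof of Theorem 1.

Put $r=3q$. For each *level* $l\ge0$, let $T_l=\{n:2^l\le n<2^{l+1}\}$ and

$$h_l=h_*p(l+1),\qquad\varepsilon_l=h_l^{-2r-1},\qquad\delta_l=h_l^{-4r-5},\qquad\lambda_l=h_l^{6r+10}. \tag{3.1}$$

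The constant $h_*$ depends only on $q$, and is taken large enough for the inequalities below. We omit the subscript $l$ when the level is clear.

*Step 1: discretization.* Let $\mathcal C_l$ be a maximal subclass with mutual distances at least $\lambda_l2^{-l/2}$. By (2.1), it has at most $e^{h_l}$ members. Let $\pi_lA$ be a member of $\mathcal C_l$ nearest to $A$. For $B\in\mathcal C_l$ and $n\in T_l$, put

$$c_l^\pm(B)=\sup\{\pm c(A):\pi_lA=B\},\qquad m_n^\pm(y)=\max_{B\in\mathcal C_l}[\pm y(B)+nc_l^\pm(B)].$$

Then $m_n^\pm(y)=(y\circ\pi_l+nc)^\pm$. By (2.2),

$$\Big\|\max_{n\in T_l,\,\pm}|(S_n+nc)^\pm-m_n^\pm(S_n)|\Big\|_q\le C_q\lambda_lh_l, \tag{3.2}$$

and the same holds for $K_n$. It remains to couple the $m_n^\pm$.

Call the level $l$ *proper* if $\mathcal C_l$ has at least two members. This forces $2^l\ge\lambda_l^2$. Call a random function $Y$ on $\mathcal C$ an *increment* if it has the law of $S_1$ or that of $W$. For distinct $A,B\in\mathcal C_l$, the variable

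$$\frac{Y(B)-Y(A)}{2^{l/2}d(A,B)} \tag{3.3}$$

is centered, has variance at most $2^{-l}\le\lambda^{-2}$, and is either normal or bounded by $2/\lambda$.

*Step 2: the number of candidates.* For a proper level, define

$$\mathcal E_l(y)=\{A\in\mathcal C_l:\ y(B)-y(A)\le\varepsilon2^{l/2}d(A,B)\ \text{for all }B\in\mathcal C_l\}.$$

Let $x$ be a sum of $k$ independent increments, $2^{l-1}\le k\le2^{l+1}$, and let $g$ be any non-random function on $\mathcal C_l$. We claim that

$$\|\#\mathcal E_l(\pm x+g)\|_r\le h^3. \tag{3.4}$$

The event that $r$ given sets all belong to $\mathcal E_l(\pm x+g)$ has the form considered in Lemma 2.3. Its coordinates are of the type (3.3), and we take $v=rh$, $\tau=2/\lambda$ and $\sigma^2=2^{-l}$. The condition $\beta^3\tau=16r^3h^{-4}\le1$ holds. Summing over the at most $e^v$ choices of the sets, we get

$$E[\#\mathcal E_l(\pm x+g)]^r\le CE[\#\mathcal E']^r+C,$$

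where $\mathcal E'$ is defined like $\mathcal E_l(k^{1/2}W+g)$, with $2\varepsilon$ in place of $\varepsilon$.

Let $\zeta$ be standard normal and independent of $W$. The process $y=W+\zeta Q+k^{-1/2}g$ has covariance $Q(A\cap B)$. Since $|Q(A)-Q(B)|\le d(A,B)$, on the event $\{|\zeta|\le\varepsilon\}$ every $A\in\mathcal E'$ satisfies

$$\rho_A\le(2\sqrt2+1)\varepsilon\le h^{-2r},$$

in the notation of Lemma 2.2. This event is independent of $\mathcal E'$ and has probability at least $\varepsilon/3$. Therefore $E[\#\mathcal E']^r\le3\cdot2^{r+1}/\varepsilon$. The $r$-th moment in (3.4) is thus at most $h^{2r+2}\le h^{3r}$, as claimed.

*Step 3: replacement of one block.* Divide $T_l$ into consecutive *blocks* of length $b_l$, the largest power of $2$ not exceeding $\max(1,\delta_l2^l)$. There are at most $2/\delta_l$ blocks in $T_l$. The function $j\mapsto\log(\delta_j2^j)$ is convex. It is negative at $0$ and non-negative at every proper level. Hence

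$$b_j\le\delta_l2^l\qquad\text{if }j\le l\text{ and }l\text{ is proper}. \tag{3.5}$$

Fix a horizon $l^*$, and consider only indices below $2^{l^*}$. Fix a block $I\subset T_j$. Let $Y_i$, $i\notin I$, be independent increments, Gaussian before $I$ and distributed as $S_1$ after $I$. We shall define $Y_i$ distributed as $S_1$, and $\tilde Y_i$ distributed as $W$, for $i\in I$. Let $x_n$ and $\tilde x_n$ be the partial sums obtained with these two choices. Let $x_n^\circ$ be the partial sum with the terms in $I$ omitted.

For a proper level $l$ with $j\le l<l^*$, define

$$\Theta_l=\bigcup_k\bigcup_\pm\mathcal E_l(\pm x_k^\circ+kc_l^\pm),$$

where $k$ runs over the first elements of the blocks of $T_l$. For a level that is not proper, let $\Theta_l=\mathcal C_l$. These classes depend only on the increments outside $I$. Put $L_l=\#\Theta_j+\dots+\#\Theta_l$. By (3.5), the sum $x_k^\circ$ has between $2^{l-1}$ and $2^{l+1}$ terms. So (3.4) gives

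$$\|L_l\|_r\le4(l+1)\delta_l^{-1}h_l^3\le h_l^{4r+9}. \tag{3.6}$$

List the members of $\Theta_j,\Theta_{j+1},\dots$ in this order as $A_1,A_2,\dots$, allowing repetitions. Only finitely many lists are possible. Conditionally on the increments outside $I$, apply Lemma 2.5 to the vectors $(s^{-3}Y_i(A_s))_s$, $i\in I$. Extend the coupling to all of $\mathcal C$ by means of conditional distributions.

The conditional law of $(Y_i)_{i\in I}$ is then the prescribed product law, whatever the list, and so is that of $(\tilde Y_i)_{i\in I}$. Thus each of $x$ and $\tilde x$ has independent increments. Moreover, $|x_n(A_s)-\tilde x_n(A_s)|\le s^3\Gamma$ for all $n$ and $s$, where the conditional $L^q$ norm of $\Gamma$ is at most $C_q(j+1)^5\le h_j^5$. The members of $\Theta_l$ have indices at most $L_l$, so that

$$\Big\|\max_{n,\ A\in\Theta_l}|x_n(A)-\tilde x_n(A)|\Big\|_q\le h_l^5\|L_l\|_r^3\le h_l^{12r+32}. \tag{3.7}$$

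We now show that $\Theta_l$ contains the relevant maximizers. This is obvious unless $l$ is proper. Let $n\in T_l$, and let $k$ be the first element of its block. Write

$$z=x_k^\circ-(k/n)x_n=\sum_ia_iY_i.$$

Then $|a_i|\le1$ for all $i$, and $|a_i|\le\delta$ except for at most $b_j+b_l\le2\delta2^l$ indices. Hence $\sum a_i^2\le4\delta2^l$. By (3.3) and Bernstein's inequality, for each pair $A\ne B$ in $\mathcal C_l$, we have with probability at least $1-e^{-h^2}$

$$\frac{z(B)-z(A)}{2^{l/2}d(A,B)}\le(8\delta h^2)^{1/2}+2h^2/\lambda\le\varepsilon. \tag{3.8}$$

The same holds with $\tilde x$ in place of $x$. Let $\Omega_l$ be the event that (3.8) holds for all ordered pairs, all $n\in T_l$, and both $x$ and $\tilde x$. Its complement has probability at most $2e^{3h-h^2}$.

A maximizer of $\pm x_n+nc_l^\pm$ also maximizes $\pm(k/n)x_n+kc_l^\pm$. On $\Omega_l$ it therefore belongs to $\mathcal E_l(\pm x_k^\circ+kc_l^\pm)\subset\Theta_l$. The same is true for $\tilde x_n$. So, on $\Omega_l$, the differences $|m_n^\pm(x_n)-m_n^\pm(\tilde x_n)|$ are bounded by the maximum in (3.7).

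Off $\Omega_l$, bound them by $\sum_{i\in I}\max_{A\in\mathcal C_l}(|Y_i(A)|+|\tilde Y_i(A)|)$. The $L^{2q}$ norm of this sum is at most $C_q2^lh^{1/2}\le e^{2h}$. By the Cauchy–Schwarz inequality, the contribution to the $L^q$ norm is at most $e^{2h}(2e^{3h-h^2})^{1/(2q)}\le1$. Altogether, for $j\le l<l^*$,

$$\Big\|\max_{n\in T_l,\,\pm}|m_n^\pm(x_n)-m_n^\pm(\tilde x_n)|\Big\|_q\le h_l^{12r+33}. \tag{3.9}$$

For $l<j$ the left side is zero.

*Step 4: completion.* Replacing the blocks one after another leads from the law of $\{S_n\}$ to that of $\{K_n\}$. Step 3 couples each pair of consecutive laws. Since $R^{\mathcal C}$ is a Polish space, these couplings can be joined on one probability space.

The level $l$ is affected by at most $2(l+1)/\delta_l\le h_l^{4r+6}$ replacements. By (3.9) and the triangle inequality,

$$\Big\|\max_{n\in T_l,\,\pm}|m_n^\pm(S_n)-m_n^\pm(K_n)|\Big\|_q\le h_l^{16r+39}=h_l^{48q+39},\qquad l<l^*. \tag{3.10}$$

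Continue both sequences independently beyond the horizon, and let $l^*\to\infty$. The joint laws have fixed marginals, and so are tight. The functions $m_n^\pm$ are continuous. Hence any weak limit point satisfies (3.10) for all $l$.

Add the errors (3.2), divide by $h_l^{48q+41}$, and sum over $l$. The series $\sum h_l^{-2}$ is bounded, and $h_l^{48q+41}\le C_q[p\log(n+2)]^{90q}$ for $n\in T_l$. This gives (1.5). Finally, the independent uniform variable is used to generate $\{K_n\}$ from its conditional law given $\{S_n\}$. Q.E.D.

## 4. The proof of Theorem 2.

We treat $W_N^*$, the other two cases being identical. Apply Theorem 1 with $c=0$ and $q=1$, keeping $N$ on the enlarged space. Since $N\ge n$,

$$E|W_N^*-N^{-1/2}K_N^*|\le Cn^{-1/2}[p\log(n+2)]^{90}. \tag{4.1}$$

For (1.7) it is therefore enough to show that, for every bounded 1-Lipschitz $\phi$,

$$E\phi(N^{-1/2}K_N^*)\le E\phi(W^*)+\tfrac12b(N). \tag{4.2}$$

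Suppose first that $N$ takes finitely many values $n_i$, with probabilities $\pi_i>0$. By approximation, we may also take $\mathcal C$ finite. Then $n_i^{-1/2}K_{n_i}=\Sigma^{1/2}G_i$, where $\Sigma$ is the covariance (1.2). The $G_i$ are as in Lemma 2.6, with $R_{ij}=E\eta_{n_i}\eta_{n_j}$. The diagonal entries of $\Sigma$ are at most $\frac14$, so $f(x)=2\phi((\Sigma^{1/2}x)^*)$ is 1-Lipschitz. By Lemma 2.6, for every $\gamma$,

$$2E\phi(N^{-1/2}K_N^*)\le E\max_i[f(G_i)-\gamma_i]+\sum_i\pi_i\gamma_i\le2E\phi(W^*)+\psi(\gamma),$$

where $\psi(\gamma)=E\max_i(\eta_{n_i}-\gamma_i)+\sum_i\pi_i\gamma_i$.

The function $\psi$ is unchanged by adding a constant to all the $\gamma_i$. When $\min\gamma_i=0$, it is at least $\sum\pi_i\gamma_i$. So it attains its minimum. Let $N'$ be the almost surely unique $n_i$ that maximizes $\eta_{n_i}-\gamma_i$. Then $\partial_i\psi=\pi_i-P\{N'=n_i\}$. At the minimum, $N'$ therefore has the law of $N$, and $\psi(\gamma)=E\eta_{N'}\le b(N)$. This proves (4.2) in the finite case.

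For general $N$, apply the above to $N\wedge m$ and let $m\to\infty$. Here we use

$$b(N\wedge m)\le b(N)+2P\{N\ge m\}^{1/2}.$$

To see this, take any $N'$ with the law of $N\wedge m$. On $\{N'=m\}$, replace it by an independent variable having the law of $N$ given $N\ge m$, and apply the Cauchy–Schwarz inequality.

For (1.8), note that $E(\eta_k-\eta_l)^2\le|\log k-\log l|$. Let $B$ be a two-sided Brownian motion. By the Sudakov–Fernique inequality for processes with equal means (Adler and Taylor, 2007, section 2.2), for $\theta>0$,

$$E\sup_k\big[\eta_k-|\log(k/\nu)|/\theta\big]\le E\sup_t\big[B(t)-|t|/\theta\big]=3\theta/4.$$

Indeed, the last supremum is the larger of two independent exponential variables with mean $\theta/2$. Hence $b(N)\le3\theta/4+E|\log(N/\nu)|/\theta$, and minimizing over $\theta$ gives (1.8).

Finally, let $\mathcal C=\{A\}$ with $Q(A)=\frac12$. Take $\eta_k=2k^{-1/2}K_k(A)$, and choose $N$ with the prescribed law so that $E\eta_N$ approaches the supremum in (1.6). Since $EW^+=0$, the last assertion follows from (4.1) for $W_N^+$. Q.E.D.

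*Proof of the Corollary.* On an extension of the space, $\xi$ is a function of $\{X_i\}$ and an independent uniform variable $U$. Given $0<\alpha<\frac12$, we can thus find $m$ and a function $\xi'$ of $U,X_1,\dots,X_m$, bounded away from zero, such that $P\{|\log(\xi/\xi')|\ge\alpha\}<\alpha$.

Let $N'=N_\nu$ if $|\log(N_\nu/\nu\xi')|\le2\alpha$, and let $N'=\lceil\nu\xi'\rceil$ otherwise. For large $\nu$, we have $P\{N'\ne N_\nu\}\le2\alpha$, while $|\log(N'/\nu\xi')|\le2\alpha$ always.

Replace $X_1,\dots,X_m$ by new independent copies. This changes $W_{N'}^*$ by at most $m(N')^{-1/2}$, and makes the observations independent of $\xi'$. Apply Theorem 2 conditionally on $\xi'$. The remainder in (1.7) is $O(\nu^{-1/20}\log^{90}\nu)$. The upper limit of $\sup_\phi|E\phi(W_{N_\nu}^*)-E\phi(W^*)|$ is therefore at most $4\alpha+\frac12(6\alpha)^{1/2}$, and $\alpha$ is arbitrary. Q.E.D.

## 5. The proof of Proposition 1.

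We borrow the determinant argument of discrepancy theory; see Lovász, Spencer and Vesztergombi (1986). Put $m=3^k=n/4$. To each $x\in\{1,2,3\}^k$ attach the point of $R^{3k}$ with coordinates $1\{x_j=i\}$, $j\le k$, $i\le3$. Give each of these points mass $1/(2m)$, and give the point $(1,\dots,1)$ mass $\frac12$. To make the distribution continuous, add an independent vector uniform on $[0,\frac14]^p$.

For $y\in\{1,2,3\}^k$, let $A_y$ be the orthant whose corner has $(j,i)$-coordinate $\frac12$ if $i=y_j$, and $2$ otherwise. It contains an observation of type $x$ exactly when $x_j\ne y_j$ for all $j$. It contains no observation coming from $(1,\dots,1)$. The incidence matrix $M$ is the $k$-th Kronecker power of the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Hence $|\det M|=2^{km/3}$.

Let $Z\in\mathbb Z^m$ be the vector of the numbers of observations of each type $x$. Then $(S_n(A_y))_y=M(Z-EZ)$. The normal vector

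$$G=EZ+M^{-1}(K_n(A_y))_y$$

has the covariance of $Z$, namely $2I-m^{-1}\mathbf 1\mathbf 1'\succeq I$. It is thus the sum of a standard normal vector and an independent vector, so its density modulo $\mathbb Z^m$ is at most $2^m$.

If $(S_n-K_n)^*\le t$, then $G\in\mathbb Z^m+M^{-1}[-t,t]^m$. This event has probability at most $2^m(2t)^m2^{-km/3}$, which equals $2^{-m}$ for $t=\frac182^{k/3}$. It remains to note that $2^{k/3}\ge m^{1/5}$. Q.E.D.
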